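# Minimum-Risk Aggregation of Uncalibrated Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrated forecasts that are independent given the outcome can be aggregated from a sample whose size does not depend on the number of forecasters. Trained classifiers are seldom calibrated, and the cost of aggregating them has not been determined. We determine this cost for $d$ conditionally independent scores, assuming only that each has a monotone calibration curve. With $n$ labeled examples, the minimax excess risk is of order $\min\{1,(d\log(ed)/n)^{2/3}\}$ under both the squared and the logarithmic loss. In particular, the logarithmic factor is necessary. A binning method attains this rate in near-linear time, without smoothness, bounded likelihood ratios, or balanced classes. The analysis extends the calibration–sharpness balance of Sun, Song and Hero to ensembles, using the fact that the other scores act on any one score as a random label shift. We also show that dimension-free aggregation to accuracy $\varepsilon$ breaks down once the calibration error of each score reaches order $\varepsilon/d$.

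## 1 Introduction

Many prediction systems combine several scores for one event, such as the outputs of diagnostic tests, sensors, or separately trained classifiers. If the scores are calibrated probabilities and are independent given the label, the best combination adds their log-odds and corrects for the class prior [Bor82]. Only that correction has to be learned. Lin and Chen [LC23] showed that $\tilde O(\varepsilon^{-2})$ examples then give excess squared loss $\varepsilon$, however many scores there are.

This guarantee assumes exact calibration. In practice each score must be recalibrated from data, and the resulting errors accumulate. For a single score, Sun, Song and Hero [SSH23] split the risk of binning into a calibration part and a sharpness part. Under monotonicity and smoothness, $B$ bins give risk $\tilde O(B/n+B^{-2})$, and hence the rate $n^{-2/3}$. Even if such errors merely added over $d$ scores, the resulting guarantee would require $(d/\varepsilon)^{3/2}$ examples.

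In this paper, we settle the question left open between these two results: how many examples are needed to aggregate uncalibrated scores? The answer is $\Theta(d\log(ed)/\varepsilon^{3/2})$.

### 1.1 Related work

**Forecast aggregation.** The closest work is [LC23], whose experts report exact posteriors. Calibrated inputs are also assumed in robust aggregation [ABS18, GLM26] and in [TZ26]. Kumar et al. [KMLR22] justify calibrating two models and adding their logits, at the population level. Berend and Kontorovich [BK15] give finite-sample bounds for experts that cast binary votes. We know of no earlier minimax rate for a growing number of uncalibrated real-valued scores.

**Recalibration and binning.** For one monotone score and squared loss, $n^{-2/3}$ is the classical rate of isotonic regression [Zha02]. Additive isotonic regression has been analyzed in fixed dimension [MY07]. Li and Yang [LY26] study the average risk of many recalibration maps, each serving a separate question. For naive Bayes, Yang and Webb [YW09] recommend about $\sqrt n$ equal-frequency bins on heuristic grounds. From [SSH23] we take the main idea of our analysis, which is to bound calibration and sharpness separately and balance them through the number of bins. We also follow them in treating label shift as a correction applied to a binned score.

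**Quantization of likelihood ratios.** Geometric quantizers, and the logarithmic number of levels that a weak signal needs, appear in [BNOP21, PJL24] for known distributions. They motivate both our grid and our multiscale lower bound. Our bin edges are vertices of the empirical ROC convex hull [PF01]. We also use the representation of a proper loss as a mixture of cost-weighted errors [Sch89].

### 1.2 Contributions

First, we give a binning method whose risk with $B$ bins per score is
$$O\Big(\frac{dB}{n}+\frac{\log^2(ed)}{B^2}\Big)$$
(Theorem 1). The number of scores enters the discretization error only through its logarithm.

Second, we prove a matching lower bound for all methods. This determines the minimax risk up to universal constants for every $n$ and $d$ (Theorem 2).

Third, we extend the upper bound to label shift (Theorem 3). We also locate, up to a constant, the calibration error at which the dimension-free guarantee of [LC23] fails (Theorem 4).

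### 1.3 Organization

Sections 2 and 3 set up the model and the risks. Section 4 presents the method and the minimax rate. Section 5 treats label shift and nearly calibrated scores, and Section 6 discusses limitations. The theorems are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $[d]=\{1,\dots,d\}$. Logarithms are natural. We write $H$ for entropy, $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(a,b)$ for the relative entropy between Bernoulli laws. The relations $\lesssim$ and $\asymp$ hide universal constants only. An *upper ray* is a possibly empty subset of $[0,1]$ that is closed upward. Its complement is a *lower ray*.

### 2.2 Monotone scores

Let $Y\in\{0,1\}$ be a label with $\pi_y=P[Y=y]\in(0,1)$, and let $Z=(Z_1,\dots,Z_d)\in[0,1]^d$ be the scores. The class $\mathcal P_d$ consists of all laws satisfying two assumptions.

- **(A1)** $Z_1,\dots,Z_d$ are independent given $Y$.
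- **(A2)** Each $\eta_j(z)=P[Y=1\mid Z_j=z]$ has a non-decreasing version.

Equivalently, $\mathcal P_d$ is the naive Bayes model with monotone likelihood ratios. The scores may have atoms.

Let $\mu_j$ be the law of $Z_j$, and let $P_{jy}$ be its law given $Y=y$. With respect to $\mu_j$, these have densities $p_{j1}=\eta_j/\pi_1$ and $p_{j0}=(1-\eta_j)/\pi_0$. Define
$$\ell_j=\log(p_{j1}/p_{j0})\in[-\infty,\infty],\qquad \rho_j=\int\sqrt{p_{j0}p_{j1}}\,d\mu_j\in[0,1].$$
By (A2), $\ell_j$ is non-decreasing.

## 3 Optimal aggregation

The optimal aggregator is $\eta(Z)=P[Y=1\mid Z]$.

**Definition 1.** The *aggregation risks* of $F:[0,1]^d\to[0,1]$ are
$$R^{\rm sq}(F)=\mathbb E\big(F(Z)-\eta(Z)\big)^2,\qquad R^{\log}(F)=\mathbb E\,\mathrm{kl}\big(\eta(Z),F(Z)\big).$$

These are the excess squared and logarithmic losses. Pinsker's inequality gives $2R^{\rm sq}\le R^{\log}$, so we prove upper bounds for $R^{\log}$ and lower bounds for $R^{\rm sq}$.

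**Definition 2.** For each $j$, let $\mathcal B_j$ be a finite partition of $[0,1]$ into intervals, and let $V_j$ be the bin containing $Z_j$. Suppose that $F$ depends only on $V=(V_1,\dots,V_d)$. Its *calibration risk* and *sharpness risk* are
$$R^{\rm cal}=\mathbb E\,\mathrm{kl}\big(P[Y=1\mid V],F\big),\qquad R^{\rm sha}=H(Y\mid V)-H(Y\mid Z).$$

These are logarithmic analogues of the risks in [SSH23], with conditioning on the bins in place of the output.

**Proposition 1.** *For every such $F$, $R^{\log}(F)=R^{\rm cal}+R^{\rm sha}$.*

Indeed, both sides equal the expected logarithmic loss of $F$ minus $H(Y\mid Z)$.

**Problem 1 (Aggregation of uncalibrated scores).** Given $n$ IID copies of $(Z,Y)$ from an unknown $P\in\mathcal P_d$, construct $\hat F$ with the smallest worst-case expected risk.

## 4 Aggregation via likelihood-ratio binning

### 4.1 Binning algorithm for aggregation

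Fix a resolution $\gamma\in(0,1/100]$, and set
$$\Delta(t)=\gamma\big(d^{-1/2}+|t|+t^2\big),\qquad T=\tfrac12\gamma^{-1/2}.$$
Let $\tau_0=0$ and $\tau_{b+1}=\tau_b+\Delta(\tau_b)$. Let $m$ be the first index with $\tau_m\ge T$, and put $B=2m$. The *levels* are the $B-1$ numbers $0,\pm\tau_1,\dots,\pm\tau_{m-1}$. They depend only on $d$ and $\gamma$.

Given $N$ draws from $k$ categories, the *add-one estimate* of a category observed $N_i$ times is $(N_i+1)/(N+k)$.

**Algorithm.** Split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

1. Let $\hat P_{jy}$ be the empirical law of $Z_j$ in class $y$ of the first half, or zero if that class is absent. For each level $\tau$, choose an upper ray $\hat A_{j\tau}$ maximizing $\hat P_{j1}(A)-e^\tau\hat P_{j0}(A)$. These rays cut $[0,1]$ into a partition $\mathcal B_j$ with at most $B$ bins.
2. From the second half, compute the add-one estimate $\tilde P_{jy}$ of the law of $V_j$ given $Y=y$.
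3. Let $\hat\pi$ be the add-one estimate of $\pi$ from all the labels, and output
$$\hat F(Z)=\frac{\hat\pi_1\prod_j\tilde P_{j1}(V_j)}{\hat\pi_0\prod_j\tilde P_{j0}(V_j)+\hat\pi_1\prod_j\tilde P_{j1}(V_j)}.$$

Each edge in Step 1 is an empirically optimal decision threshold for some class prior. All edges of one score can be read from its ROC convex hull, so training takes $O(dn\log(en)+dB)$ operations.

### 4.2 Theoretical guarantees

**Theorem 1.** *The number of bins satisfies $B\asymp\log(ed)/\gamma$. For every $P\in\mathcal P_d$,*
$$\mathbb E R^{\rm cal}\lesssim\frac{dB}{n},\qquad \mathbb E R^{\rm sha}\lesssim\frac{dB}{n}+\frac{\log^2(ed)}{B^2}.$$

**Optimal choice of the number of bins.** For $n\ge d\log(ed)$, take $\gamma=\frac1{100}(d\log(ed)/n)^{1/3}$. Then
$$B\asymp\Big(\frac{n\log^2(ed)}{d}\Big)^{1/3},\qquad \mathbb ER^{\log}(\hat F)\lesssim\Big(\frac{d\log(ed)}{n}\Big)^{2/3}.\tag{1}$$
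For smaller $n$, the constant forecast $1/2$ has risk at most $\log2$. No method does better by more than a constant factor.

**Theorem 2 (Minimax rate).** *For all $n,d\ge1$ and each $R\in\{R^{\rm sq},R^{\log}\}$,*
$$\inf_{\hat F}\sup_{P\in\mathcal P_d}\mathbb ER(\hat F)\asymp\min\Big\{1,\Big(\frac{d\log(ed)}{n}\Big)^{2/3}\Big\}.$$
*The lower bound holds even if the class prior and every marginal $\mu_j$ are known.*

**Comparison with uniform-mass binning.** Equal-mass bins do not satisfy such a sharpness bound. Let $\pi_1=1/2$ and let each $\mu_j$ be uniform. Let $\eta_j$ be $0$ on $[0,\frac1{2d})$, $1$ on $(1-\frac1{2d},1]$, and $1/2$ elsewhere. Some score reveals $Y$ with probability at least $1-1/e$.

With $2\le B\le d$ bins of equal population mass, the mutual information satisfies $I(Y;V_j)\le\frac2B(\frac B{2d})^2$. By (A1), $I(Y;V)\le\sum_jI(Y;V_j)$, so
$$R^{\rm sha}\ge(1-1/e)\log2-\frac{B}{2d}.$$
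A small constant risk therefore needs $\Omega(d)$ equal-mass bins per score, whereas our method uses $O(\log(ed))$.

**Proof sketch of Theorem 1.** The calibration risk is controlled by estimating $2d$ multinomials. For the sharpness risk, we restore the unbinned scores one at a time. By (A1), conditioning on the other scores changes the class prior of score $j$ but not its class-conditional laws. The gain from restoring it is thus a one-score sharpness risk under a random label shift.

The grid makes the discretization part of this gain $O(\gamma^2(1-\rho_j+1/d))$. The scores already restored discount it by $\rho_1\cdots\rho_{j-1}$, so the sum over $j$ telescopes to $O(\gamma^2)$. Estimating the edges costs a further $O(1/n)$ per edge. Appendix A gives the details.

## 5 Label shift and nearly calibrated scores

### 5.1 Aggregation under label shift

Let $Q$ have the same class-conditional laws as $P$, with class prior $q$. Put $w=\max_yq_y/\pi_y$. Given $n_Q\ge1$ labels from $Q$, replace $\hat\pi$ in Step 3 by their add-one estimate $\hat q$, and call the result $\hat F_Q$. A subscript $Q$ denotes a risk computed under $Q$.

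**Theorem 3.** *For every $P\in\mathcal P_d$,*
$$\mathbb ER_Q^{\log}(\hat F_Q)\lesssim\frac{wdB}{n}+\frac{\log^2(ed)}{B^2}+\frac1{n_Q}.$$

**Remark 1.** If $n\ge wd\log(ed)$, tuning $\gamma$ to $w$ gives the rate $(wd\log(ed)/n)^{2/3}+1/n_Q$. For $d=1$, the high-probability bound of [SSH23] assumes smoothness and carries the factor $w^3/\min_y(q_y/\pi_y)^2$.

### 5.2 Aggregation of nearly calibrated scores

Let $\mathcal P_d(\alpha)\subset\mathcal P_d$ contain the laws with scores in $(0,1)$ and calibration errors $\mathbb E\,\mathrm{kl}(\eta_j(Z_j),Z_j)\le\alpha$ for all $j$. Let $n_d(\varepsilon,\alpha)$ be the least sample size at which some method achieves $\mathbb ER^{\rm sq}\le\varepsilon$ throughout this class.

**Theorem 4.** *There are universal constants $C,\varepsilon_0>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$:*

1. *if $\alpha\le\varepsilon/d$, then $n_d(\varepsilon,\alpha)\lesssim\varepsilon^{-2}$;*
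2. *if $\alpha\ge C\varepsilon/d$, then $n_d(\varepsilon,\alpha)\asymp d\log(ed)\,\varepsilon^{-3/2}$.*

Part 1 uses the estimator of [LC23], and we do not optimize its dependence on $\varepsilon$. Part 2 shows that calibration errors of order $\varepsilon/d$ already make the problem as hard as arbitrary monotone distortions do.

## 6 Discussion

Balancing calibration against sharpness gives the minimax rate for aggregating monotone scores, provided the bins remain sharp under changes of the class prior. The logarithm in the rate has a concrete source. A weak score can spread its information over order $\log d$ scales, from frequent small signals to rare large ones, and each scale must be learned separately.

Our bounds hold in expectation, and we have not determined the optimal dependence on a confidence parameter. The analysis also relies on binary labels and exact conditional independence. Multiclass labels and weakly dependent scores remain open.

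## Appendix A. Proof of Theorems 1 and 3

We work under a general target law $Q$. Theorem 1 is the case $Q=P$, $\hat q=\hat\pi$ and $n_Q=n$. The proof does not need $\hat q$ to be independent of the source sample.

If $K$ is binomial with parameters $N$ and $p$, then $\mathbb E[1/(K+1)]\le1/((N+1)p)$. Hence the class counts $N_0,N_1$ in either half of the sample satisfy
$$\mathbb E\Big[\frac{q_0}{N_0+1}+\frac{q_1}{N_1+1}\Big]\le\frac{4w}{n}.\tag{2}$$

### A.1 Calibration risk upper bound

**Lemma 5.** $\mathbb ER^{\rm cal}_Q\le 1/n_Q+4wdB/n$.

*Proof.* Let $\tilde p$ be the add-one estimate of a law $p$ on $k$ categories from $N$ draws. Bounding relative entropy by the $\chi^2$ divergence gives the standard estimate
$$\mathbb E\,\mathrm{KL}(p\|\tilde p)\le\sum_ip_i^2\,\mathbb E\frac{N+k}{N_i+1}-1\le\frac{k-1}{N+1}.$$
Condition on the bins. The output is the posterior of the law $\hat q_y\prod_j\tilde P_{jy}(v_j)$. By the chain rule, $R_Q^{\rm cal}$ is at most the relative entropy of $Q_{V,Y}$ with respect to this law. By (A1), that relative entropy is
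$$\mathrm{KL}(q\|\hat q)+\sum_yq_y\sum_j\mathrm{KL}\big(P_{V_j\mid Y=y}\,\|\,\tilde P_{jy}\big).$$
Apply the add-one bound given the class counts, and then apply (2). ∎

### A.2 Sharpness risk under a random label shift

For $t\in\mathbb R$, define
$$\delta_j(t)=\sum_{I\in\mathcal B_j}\min\{P_{j1}(I),e^tP_{j0}(I)\}-\int\min\{p_{j1},e^tp_{j0}\}\,d\mu_j\ \ge0.$$
If $A$ is a union of bins, the sum is at most $P_{j1}(A^c)+e^tP_{j0}(A)$. Therefore
$$\delta_j(t)\le\int_{A\triangle\{\ell_j>t\}}|p_{j1}-e^tp_{j0}|\,d\mu_j.\tag{3}$$
Write $r_j=\rho_1\cdots\rho_{j-1}$, with $r_1=1$.

**Lemma 6.** *For any fixed partitions,*
$$R_Q^{\rm sha}\le\sum_{j=1}^d\int_{\mathbb R}\delta_j(t)\min\{q_1,\ q_0e^{-t},\ r_je^{-t/2}\}\,dt.$$

*Proof.* For $a,b\ge0$, direct integration gives
$$a\log\frac{a+b}{a}+b\log\frac{a+b}{b}=\int_0^\infty\frac{\min\{a,sb\}}{s(1+s)}\,ds.$$
Take $a=up_{j1}$ and $b=(1-u)p_{j0}$, and substitute $s=e^tu/(1-u)$. When the label has prior probability $u$, its entropy given $Z_j$ is then
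$$\int_{\mathbb R}k_u(t)\int\min\{p_{j1},e^tp_{j0}\}\,d\mu_j\,dt,\qquad k_u(t)=\frac{u(1-u)}{1-u+ue^t}.$$
The same formula applies to $V_j$. Binning therefore increases this entropy by $\int k_u(t)\delta_j(t)\,dt$.

Let $W_j=(Z_1,\dots,Z_{j-1},V_{j+1},\dots,V_d)$ and $U_j=Q[Y=1\mid W_j]$. Given $W_j$, the label has prior $U_j$, and by (A1) the class-conditional laws of $Z_j$ are unchanged. Hence
$$R_Q^{\rm sha}=\sum_j\big[H(Y\mid W_j,V_j)-H(Y\mid W_j,Z_j)\big]=\sum_j\int\mathbb E_Q[k_{U_j}(t)]\,\delta_j(t)\,dt.$$
Now $k_u(t)\le\min\{u,(1-u)e^{-t}\}\le e^{-t/2}\sqrt{u(1-u)}$, and $\mathbb E_QU_j=q_1$. Finally, Jensen's inequality given $Z_1,\dots,Z_{j-1}$ yields
$$\mathbb E_Q\sqrt{U_j(1-U_j)}\le\sqrt{q_0q_1}\prod_{i<j}\rho_i\le r_j.\qquad∎$$

### A.3 Accuracy of the estimated edges

**Lemma 7.** *Let $\hat\nu$ be the empirical law of $N$ draws from a law $\nu$ on $[0,1]$, with $\hat\nu=0$ if $N=0$. Fix a Borel set $S$. Let $\mathcal A$ consist of the intersections of $S$ with all upper rays, or of its intersections with all lower rays. For $\lambda\in(0,1]$, each of*
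$$\sup_{A\in\mathcal A}\{\hat\nu(A)-(1+\lambda)\nu(A)\},\qquad\sup_{A\in\mathcal A}\{(1-\lambda)\nu(A)-\hat\nu(A)\}$$
*is nonnegative and has expectation at most $4/(\lambda(N+1))$.*

*Proof.* The empty set gives nonnegativity, and the case $N=0$ is immediate. The family is nested, and rays with rational endpoints determine the suprema. By monotone convergence, it suffices to treat a finite increasing sequence of sets.

Extend the sample to an infinite IID sequence. Let $K$ be an independent Poisson variable with mean $N$, and let $X(A)$ count the points among the first $K$ that lie in $A$. Then $X$ is a Poisson process with intensity $N\nu$. Along the increasing sequence, both
$$e^{\lambda[X(A)-(1+\lambda)N\nu(A)]}\quad\text{and}\quad e^{\lambda[(1-\lambda)N\nu(A)-X(A)]}$$
are supermartingales started at $1$, because $e^{\pm\lambda}-1\le\pm\lambda+\lambda^2$. By Ville's inequality, the maximum of each bracket exceeds $x$ with probability at most $e^{-\lambda x}$. Its mean is therefore at most $1/\lambda$.

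On $\{K\ge N\}$, the first maximum dominates $N$ times the first supremum in the lemma. On $\{K\le N\}$, the same holds for the second. Both events are independent of the sequence and have probability at least $1/2$, since $N$ is a median of $K$. Each expectation is thus at most $2/(\lambda N)\le4/(\lambda(N+1))$. ∎

In the next lemma we fix one score and omit its index. The class counts in the first half are $N_0$ and $N_1$.

**Lemma 8.** *Let $\tau$ be a level and let $0<\Delta\le1$. There is a random variable $\xi\ge0$ such that, for all $t$ with $|t-\tau|\le\Delta$,*
$$\delta(t)\le5\Delta e^{t/2}\int_{\{|\ell-\tau|\le2\Delta\}}\sqrt{p_0p_1}\,d\mu+\xi,$$
*and*
$$\mathbb E[\xi\mid N_0,N_1]\le\frac{192}{\Delta}\Big(\frac1{N_1+1}+\frac{e^\tau}{N_0+1}\Big).$$

*Proof.* Apply (3) to the ray $\hat A$ chosen at level $\tau$. Define
$$S_-=\{\ell<\tau-2\Delta\},\quad S_+=\{\ell>\tau+2\Delta\},\quad E_-=\hat A\cap S_-,\quad E_+=S_+\setminus\hat A.$$
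Then $\hat A\triangle\{\ell>t\}\subset\{|\ell-\tau|\le2\Delta\}\cup E_-\cup E_+$.

*Near the level.* On $\{|\ell-\tau|\le2\Delta\}$ we have $|\ell-t|\le3\Delta$, so
$$|p_1-e^tp_0|=2e^{t/2}\sqrt{p_0p_1}\,\big|\sinh\tfrac{\ell-t}2\big|\le5\Delta e^{t/2}\sqrt{p_0p_1}.$$
This gives the first term.

*Away from the level.* Put $g=|p_1-e^\tau p_0|$, $h=p_1+e^\tau p_0$ and $\lambda=\Delta/4$. On $S_-\cup S_+$ we have $g/h\ge\tanh\Delta\ge3\Delta/4$. Since $|e^t-e^\tau|\le2\Delta e^\tau$, it follows that
$$|p_1-e^tp_0|\le g+2\Delta h\le\tfrac{11}3g\le6(g-\lambda h)\quad\text{on }S_-\cup S_+.\tag{4}$$

By (A2), both $\hat A\setminus S_-$ and $\hat A\cup S_+$ are upper rays. The optimality of $\hat A$ therefore gives
$$\hat P_1(E_-)\ge e^\tau\hat P_0(E_-),\qquad \hat P_1(E_+)\le e^\tau\hat P_0(E_+).$$
Consequently,
$$\int_{E_-}(g-\lambda h)\,d\mu\le e^\tau\big[(1-\lambda)P_0-\hat P_0\big](E_-)+\big[\hat P_1-(1+\lambda)P_1\big](E_-),$$
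$$\int_{E_+}(g-\lambda h)\,d\mu\le\big[(1-\lambda)P_1-\hat P_1\big](E_+)+e^\tau\big[\hat P_0-(1+\lambda)P_0\big](E_+).$$
Bound each of the four terms using the corresponding supremum of Lemma 7, with $S=S_\pm$. Let $\xi$ be six times the resulting sum. The claim follows from (4) and Lemma 7. ∎

### A.4 Properties of the grid

For $0\le b<m$, call $[\tau_b,\tau_{b+1}]$ a *cell* with level $\tau_b$, and call its reflection a cell with level $-\tau_b$. These $B$ cells have disjoint interiors and cover $[-T,T]$. A cell $J$ with level $\tau_J$ has length $\Delta_J=\Delta(\tau_J)$.

**Lemma 9.** *We have $\Delta_J\le1/2$ for every cell, and $B\asymp\log(ed)/\gamma$. For every $x\in\mathbb R$,*
$$\sum_J\Delta_J^2\,\mathbf 1\{|x-\tau_J|\le2\Delta_J\}\lesssim\gamma^2\big(d^{-1}+\cosh(x/2)-1\big).$$

*Proof.* First, $\Delta_J\le\gamma(1+T+T^2)\le1/2$. On $[-T-1,T+1]$, the function $\Delta$ has Lipschitz constant at most $\gamma(3+2T)\le1/4$. Thus $\int_Jdt/\Delta(t)\in[4/5,1]$ for every cell. Since $\tau_m\ge T\ge5$,
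$$B\asymp\frac1\gamma\int_0^{\tau_m}\frac{dt}{d^{-1/2}+t+t^2}\asymp\frac{\log(ed)}\gamma.$$

If $|x-\tau_J|\le2\Delta_J$, the Lipschitz bound gives $\Delta_J\le2\Delta(x)$. Every point of $J$ then lies within $6\Delta(x)$ of $x$. The lengths of such cells sum to at most $12\Delta(x)$, so their squares sum to at most $24\Delta(x)^2$. To finish, use $\cosh(x/2)-1\ge x^2/8+x^4/384$. ∎

### A.5 Completing the proof

We bound the $j$-th integral in Lemma 6 and then sum over $j$.

**Step 1. The tails.** On $\{|\ell_j|>5\}$ we have $\max\{p_{j0},p_{j1}\}\le2(\sqrt{p_{j1}}-\sqrt{p_{j0}})^2$. The right side integrates to $4(1-\rho_j)$.

For $t>T$, (3) with $A=\emptyset$ gives $\delta_j(t)\le4(1-\rho_j)$. For $t<-T$, (3) with $A=[0,1]$ gives $\delta_j(t)\le4e^t(1-\rho_j)$. With the weight $r_je^{-t/2}$, the tails contribute at most
$$16e^{-T/2}r_j(1-\rho_j)\lesssim\gamma^2r_j(1-\rho_j).$$

**Step 2. The discretization error.** On each cell $J$, apply Lemma 8 with $\tau=\tau_J$ and $\Delta=\Delta_J$. For its first term, use the weight $r_je^{-t/2}$. By Lemma 9, the total over the cells is at most a constant times
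$$\gamma^2r_j\int_{\{|\ell_j|<\infty\}}\sqrt{p_{j0}p_{j1}}\,\big(d^{-1}+\cosh(\ell_j/2)-1\big)\,d\mu_j\le\gamma^2r_j\big(d^{-1}+1-\rho_j\big).$$
Here we used $\sqrt{p_{j0}p_{j1}}\cosh(\ell_j/2)=(p_{j0}+p_{j1})/2$.

**Step 3. The estimation error.** For the term $\xi$, use the weight $\min\{q_1,q_0e^{-t}\}$, which is at most $e\min\{q_1,q_0e^{-\tau_J}\}$ on $J$. The length of $J$ cancels the factor $1/\Delta_J$ in Lemma 8. By (2), the expected contribution of one cell is at most
$$192e\,\mathbb E\Big[\frac{q_1}{N_1+1}+\frac{q_0}{N_0+1}\Big]\lesssim\frac wn.$$

**Step 4. Summing over the scores.** Since $r_j(1-\rho_j)=r_j-r_{j+1}$, we have $\sum_jr_j(d^{-1}+1-\rho_j)\le2$. Hence
$$\mathbb ER_Q^{\rm sha}\lesssim\gamma^2+\frac{wdB}{n}.$$
Together with Lemma 5, Lemma 9 and Proposition 1, this proves Theorems 1 and 3. ∎

## Appendix B. Proof of Theorem 2

The upper bound follows from (1) and the constant forecast. For the lower bound, put $L=1+\lfloor\log_4d\rfloor\asymp\log(ed)$.

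**Lemma 10.** *There is a universal $c_1>0$ such that, for every integer $M\ge64$ and every $n\le dLM^3/8$,*
$$\inf_{\hat F}\ \sup_{P\in\mathcal P_d(1/(24dM^2))}\mathbb ER^{\rm sq}(\hat F)\ge\frac{c_1}{M^2}.$$

Taking $M=\max\{64,\lceil2(n/(dL))^{1/3}\rceil\}$ proves Theorem 2. All laws constructed below share the same prior and the same marginals.

*Proof of Lemma 10.*

**Step 1. Construction.** For $k\in[L]$ and $i\in[M]$, set
$$s_k=2^{-k-1},\qquad m_k=\frac{4^k}{8dL},\qquad x_{ki}=s_k\Big(1+\frac{i-1}M\Big).$$
Then $\sum_km_k\le2/3$ and $m_ks_k^2=1/(32dL)$. Let $\mu$ put mass $m_k/(2M)$ at each of $\pm x_{ki}$, and its remaining mass at $0$.

Let $N=dLM$. For $\omega=(\omega_{jki})\in\{0,1\}^N$, define odd functions on the support of $\mu$ by
$$a_j^\omega(0)=0,\qquad a^\omega_j(\pm x_{ki})=\pm\big(x_{ki}+\omega_{jki}s_k/M\big).$$
A perturbation moves $x_{ki}$ at most to the next support point, so $a_j^\omega$ is non-decreasing. Also $|a_j^\omega(x)|\le\min\{1/2,2|x|\}$.

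Under $P_\omega$, let $Y$ be a fair bit. Given $Y=y$, let $X_1,\dots,X_d$ be independent with $\mu$-densities $1+(2y-1)a_j^\omega$, and set $Z_j=(1+X_j)/2$. Each $X_j$ has marginal $\mu$, and $P_\omega[Y=1\mid X_j]=(1+a_j^\omega(X_j))/2$. Thus $P_\omega\in\mathcal P_d$.

Writing $d_H$ for Hamming distance, we have
$$\sum_j\|a_j^\omega-a_j^{\omega'}\|^2_{L^2(\mu)}=\frac{d_H(\omega,\omega')}{32NM^2}.\tag{5}$$
Similarly, $\int(a^\omega_j(x)-x)^2d\mu\le1/(32dM^2)$. Since $Z_j\in[1/4,3/4]$ and $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, each calibration error is at most $1/(24dM^2)$.

By the Varshamov–Gilbert bound [Tsy09, Lemma 2.9], there is a set $\Omega\subset\{0,1\}^N$ with $|\Omega|\ge2^{N/8}$ and pairwise distances at least $N/8$.

**Step 2. Separation of the optimal aggregators.** In this step, expectations are under $\mu^{\otimes d}$. The optimal aggregator is $\eta_\omega=1/(1+e^{-\Phi_\omega})$, where
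$$\Phi_\omega=\sum_j\phi\big(a_j^\omega(X_j)\big),\qquad\phi(a)=\log\frac{1+a}{1-a}.$$
The function $\phi$ is odd, and $2\le\phi'\le8/3$ on $[-1/2,1/2]$.

For distinct $\omega,\omega'\in\Omega$, the difference $D=\Phi_\omega-\Phi_{\omega'}$ is a sum of independent centered terms, each bounded by $1/M$. By (5), $\mathbb ED^2\ge1/(64M^2)$. Hence
$$\mathbb ED^4\le3(\mathbb ED^2)^2+M^{-2}\,\mathbb ED^2\le67(\mathbb ED^2)^2.$$

Let $\Lambda=300$, and define
$$G=\Big\{4\sum_jX_j^2\le\Lambda\Big\},\qquad E=G\cap\{|\Phi_\omega|\le\Lambda,\ |\Phi_{\omega'}|\le\Lambda\}.$$
For every $\omega$, including $\omega=0$, we have $\sum_j\|a_j^\omega\|^2_{L^2(\mu)}\le4d\sum_km_ks_k^2=1/8$. Therefore $\mathbb E[4\sum_jX_j^2]\le1/2$ and $\mathbb E\Phi_\omega^2\le1$. Markov's inequality gives
$$\mu^{\otimes d}(E^c)\le\frac1{2\Lambda}+\frac2{\Lambda^2}\le\frac1{268}.$$
By Cauchy–Schwarz, $\mathbb E[D^2\mathbf 1_{E^c}]\le\frac12\mathbb ED^2$.

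The logistic function has derivative at least $e^{-\Lambda}/4$ on $[-\Lambda,\Lambda]$. With the seminorm $\|f\|_G^2=\mathbb E[f^2\mathbf 1_G]$, we obtain
$$\|\eta_\omega-\eta_{\omega'}\|_G^2\gtrsim\mathbb E[D^2\mathbf 1_E]\gtrsim M^{-2}.\tag{6}$$

**Step 3. Comparison with the risk.** Under $P_\omega$, the density of $X$ with respect to $\mu^{\otimes d}$ is
$$\frac12\prod_j(1+a_j^\omega)+\frac12\prod_j(1-a_j^\omega)\ge\prod_j\big(1-(a_j^\omega)^2\big)^{1/2}\ge e^{-\sum_j(a_j^\omega)^2}.$$
This is at least $e^{-\Lambda}$ on $G$, a set that does not depend on $\omega$. So under $P_\omega$,
$$R^{\rm sq}(F)\ge e^{-\Lambda}\|F-\eta_\omega\|_G^2.\tag{7}$$

**Step 4. Fano's inequality.** The one-score class-conditional densities are at least $1/2$. The $\chi^2$ bound and (5) give
$$\mathrm{KL}(P_\omega^{\otimes n}\|P_{\omega'}^{\otimes n})\le\frac{n}{16M^2}\le\frac N{128}.$$
Draw $\omega$ uniformly from $\Omega$. By Fano's inequality and $N\ge64$, every estimator of $\omega$ errs with probability at least
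$$1-\frac{N/128+\log2}{(N/8)\log2}\ge\frac34.$$
Apply this to the estimator that picks the $\eta_{\omega'}$ nearest to $\hat F$ in $\|\cdot\|_G$. When it errs, (6) and the triangle inequality give $\|\hat F-\eta_\omega\|_G^2\gtrsim M^{-2}$. The lemma follows from (7). ∎

## Appendix C. Proof of Theorem 4

**Part 1.** Let $P'_j$ be the law in which $Z_j\sim\mu_j$ and $Y\mid Z_j\sim\mathrm{Bernoulli}(Z_j)$. Let $P'_{jy}$ be its class-conditional laws. Expanding the relative entropy of the law of $(Z_j,Y)$ with respect to $P_j'$ in both orders gives
$$\sum_y\pi_y\mathrm{KL}(P_{jy}\|P'_{jy})\le\mathbb E\,\mathrm{kl}(\eta_j(Z_j),Z_j)\le\alpha.$$

Let $P'$ have prior $\pi$ and class-conditional laws $\bigotimes_jP'_{jy}$. For some $\theta>0$, its posterior is
$$F_\theta(z)=\frac1{1+\theta\,\psi(z)},\qquad\psi(z)=\prod_j\frac{1-z_j}{z_j}.$$
For this $\theta$, the chain rule gives $2R^{\rm sq}(F_\theta)\le R^{\log}(F_\theta)\le\mathrm{KL}(P\|P')\le d\alpha\le\varepsilon$.

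As in [LC23], choose $\hat\theta$ to minimize the empirical squared loss, to within $1/n$. For each value of $Y$, the event $\{(F_\theta(Z)-Y)^2>u\}$ is a threshold event in $\psi(Z)$. As $\theta$ and $u$ vary, these events form a class of universally bounded VC dimension. Their expected uniform deviation is therefore $O(n^{-1/2})$.

Integrating over $u\in[0,1]$ gives the same bound for the losses. Thus $\mathbb ER^{\rm sq}(F_{\hat\theta})\le\varepsilon/2+O(n^{-1/2})$, and $O(\varepsilon^{-2})$ examples suffice.

**Part 2.** The upper bound follows from Theorem 2. For the lower bound, take $M=\lfloor\sqrt{c_1/(2\varepsilon)}\rfloor$, which is at least $64$ when $\varepsilon_0$ is small enough. Then $1/(24dM^2)\le C\varepsilon/d$ for a universal $C$. By Lemma 10, every method has worst-case expected risk at least $2\varepsilon$ on $\mathcal P_d(\alpha)$ whenever
$$n\le dLM^3/8\asymp d\log(ed)\,\varepsilon^{-3/2}.\qquad∎$$
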